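\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\gb}[3]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{#3}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
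\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Rsupp}{Rsupp}
\DeclareMathOperator{\im}{im}

\title{MacWilliams identities and inequalities\\ for the generalized rank weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonzero proper subcodes of $\FF_{q^m}^n$, of any length $n$, that are linear over a field between $\FF_q$ and $\FF_{q^m}$. First, we determine all the linear identities satisfied by the generalized rank weight distributions of the codes with given parameters and of their duals. Then, we place the MacWilliams transform in a family of transforms that are all nonnegative on codes, and we deduce an expansion of the enumerator with nonnegative coefficients. Finally, we obtain explicit lower bounds for all the generalized binomial moments, and we characterize by their weight hierarchy the codes that attain all these bounds. For $\FF_{q^m}$-linear codes with $n\le m$ they are the MRD codes. The bounds are also attained for infinitely many lengths $n>m$.
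\end{abstract}

\tableofcontents

\section{Introduction}

The weight distribution of a linear code records how many codewords have each weight. Whatever the metric, three questions are asked about it: how it is tied to the distribution of the dual code, how it is expressed through simpler invariants, and for which codes it is forced by the parameters.

For the Hamming metric, the first question was answered by MacWilliams \cite{MacW}. After Wei \cite{Wei} had introduced generalized weights, Kl{\o}ve \cite{Klove} extended her identities to the weights of subcodes. These generalized distributions carry the same information as the Tutte polynomial, and the linear relations among Tutte polynomials are studied by Kung in \cite{Kung}.

For the rank metric, the identities and the distribution of maximum rank distance (MRD) codes go back to Delsarte \cite{Del} and Gabidulin \cite{Gab}. Generalized rank weight (GRW) enumerators were defined by Jurrius and Pellikaan, see \cite{JP}. Byrne, Cotardo and Ravagnani \cite{BCR} developed their duality for $\FF_q$-linear matrix codes by means of generalized binomial moments. Gluesing-Luerssen and Jany \cite{GLJ} showed that, for $\FF_{q^m}$-linear codes, they are equivalent to the Whitney function of a $q$-matroid. Our starting point is the paper of Molina \cite{Mol}. For $\FF_{q^m}$-linear codes of length $n\le m$, it gives a MacWilliams identity for the GRW distribution, a formula for the enumerator, and the distribution of MRD codes. Since then, Imamura, Kawabuchi and Shiromoto \cite{IKS} have written the identities for matrix codes as an explicit transform, valid for all $(q,m)$-polymatroids.

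These works do not say whether further identities exist. Moreover, the theorem on MRD codes fails when $n>m$: Bartoli, Marino and Neri \cite{BMN} found MRD codes with the same parameters and different generalized weights. We settle the first point and find the statement that replaces the MRD theorem in every length. We allow codes that are linear over any intermediate field, which covers the settings of both \cite{Mol} and \cite{IKS}. Table \ref{tab} compares the results.

\begin{table}[h]
\centering
\begin{tabular}{|l||p{4.3cm}|p{6.6cm}|}
\hline
 & Earlier work on GRW & This paper (all $n$ and $m$)\\
\hline
MacWilliams identities & The identities hold \cite{BCR,Mol,IKS} & All linear identities (Theorem \ref{thm:complete}); a family of nonnegative transforms (Theorem \ref{thm:positive})\\
\hline
Weight enumerator & Formulas through moments or rank functions \cite{GLJ,Mol,IKS} & Expansion with nonnegative coefficients in a universal basis (Theorem \ref{thm:expansion})\\
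\hline
Optimal codes & Distribution of MRD codes for $n\le m$ \cite{BCR,Mol,IKS} & Lower bounds for all moments, with the case of equality (Theorem \ref{thm:main})\\
\hline
\end{tabular}
\caption{Results on the generalized rank weight distribution}\label{tab}
\end{table}

Section \ref{sec:def} fixes the notation. In Section \ref{sec:id}, we prove that the MacWilliams identities and the evident constraints on the distribution generate all linear identities, and we count the free parameters. In Section \ref{sec:enum}, we attach a transform to every torsion pair of a suitable module category. One of them is the MacWilliams transform, and we show that all of them are nonnegative on every code. In Section \ref{sec:mrd}, we deduce our main result: the generalized binomial moments of every nonzero proper code satisfy $B^r_t(\Cc)\ge\beta^r_t$, where the $\beta_t^r$ are computed from the parameters by an explicit recursion. All these bounds are attained exactly when the generalized weights reach explicit thresholds. We give infinite families where this happens, but we do not decide whether it happens for all parameters.

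Our tools come from representation theory and cluster algebras. The moments $B^r_t$ count submodules, so they are coefficients of a quantum cluster character, and Lemma \ref{lem:product} is a form of the multiplication rule for such characters \cite{BR}. The factorizations in Section \ref{sec:enum} follow Reineke \cite{Rei} and Bridgeland \cite{Bri}, and Lemma \ref{lem:wall} is modelled on the framed counts of \cite{ER}. The basis $(\Theta_d)$ and Lemma \ref{lem:principle} adapt theta functions and their atomicity \cite{GHKK,DM}. The recursion for $\beta^r_t$ is, up to normalization, the quantum greedy recursion of Lee, Li, Rupel and Zelevinsky \cite{LLRZ}, and Proposition \ref{prop:theta} is a version of the comparison of the greedy and theta bases in \cite{CGM}. We claim no novelty for the nonnegativity of these bases, for which see \cite{DM,Tang}. To our knowledge, the four theorems in the table are new. No result on cluster algebras is assumed in the proofs.

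\section{Definitions}\label{sec:def}

We fix three fields $\KK=\FF_q\subset\EE=\FF_Q\subset\LL=\FF_{q^m}$, and write
\[ Q=q^s,\qquad m=se. \]
An \emph{$[n,k]$ code} is an $\EE$-subspace $\Cc\subset\LL^n$ of dimension $k$ over $\EE$. Subcodes are also taken over $\EE$. The codes of \cite{Mol} correspond to $e=1$, and matrix codes to $s=1$. The dual $\Cc^\perp$ is taken for the form $\Tr_{\LL/\EE}(x\cdot y)$ and has dimension
\[ k'=en-k. \]
No relation between $n$ and $m$ is assumed.

\subsection{Generalized rank metric}

For a subspace $U\subset\KK^n$, let $U_\LL$ be its $\LL$-span in $\LL^n$.

\begin{definition}
The \emph{rank support} $\Rsupp(\Dc)$ of a subcode $\Dc$ is the smallest subspace $U\subset\KK^n$ with $\Dc\subset U_\LL$. Its dimension is denoted by $\wt_R(\Dc)$. For $0\le r\le k$, the \emph{$r$-th generalized rank weight} $M_r(\Cc)$ is the least weight of an $r$-dimensional subcode of $\Cc$.
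\end{definition}

When $e=1$ and $n\le m$, a code is MRD if and only if $M_r(\Cc)=n-k+r$ for $1\le r\le k$, see \cite[Section 5]{Mol}.

\subsection{Generalized rank weight distribution and enumerator}

\begin{definition}
For $r\ge0$ and $0\le w\le n$, let $A^r_w(\Cc)$ be the number of subcodes of dimension $r$ and weight $w$. The array $A(\Cc)=(A^r_w(\Cc))$ is the \emph{GRW distribution}. The \emph{GRW enumerators} are the polynomials $W^r_\Cc(X,Y)=\sum_wA^r_w(\Cc)X^wY^{n-w}$.
\end{definition}

The support of a subcode is the sum of the supports of the vectors of a basis, and $\dim_\EE U_\LL=e\dim_\KK U$. Hence $A^0_0=1$ and
\begin{equation}\label{eq:vanish}
A^r_w=0\quad\text{unless}\quad r\le k\ \text{ and }\ r/e\le w\le mr.
\end{equation}

\subsection{Gaussian binomial coefficients}

For $a\in\mathbb Z$ and $j\ge0$, put $\gb ajq=\prod_{i=0}^{j-1}(q^a-q^i)/(q^j-q^i)$. If $a\ge0$, this counts the $j$-dimensional subspaces of $\FF_q^a$. We use the following classical identities, for $a\ge0$ and $b\in\mathbb Z$:
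\begin{gather}
\prod_{i=0}^{a-1}(1+q^ix)=\sum_jq^{\binom j2}\gb ajqx^j,\qquad
\prod_{i=0}^{a-1}(1+q^ix)^{-1}=\sum_j(-1)^j\gb{a+j-1}jqx^j,\label{eq:binom}\\
\gb{a+b}rq=\sum_{l=0}^rq^{l(l+b-r)}\gb alq\gb b{r-l}q,\label{eq:vdm}\\
Y^a=\sum_t\gb atqX^{a-t}\prod_{i=0}^{t-1}(Y-q^iX).\label{eq:newton}
\end{gather}

\section{All linear identities on the Generalized Rank Weight distribution}\label{sec:id}

\begin{notation}
For a subspace $U\subset\KK^n$, put $\Cc(U)=\{c\in\Cc\mid c\cdot U=0\}=\Cc\cap(U^\perp)_\LL$. The \emph{generalized binomial moment} $B^r_t(\Cc)$ is the number of pairs $(U,\Dc)$ with $\dim U=t$, $\dim\Dc=r$ and $\Dc\subset\Cc(U)$.
\end{notation}

Since $\Dc\subset\Cc(U)$ means $U\subset\Rsupp(\Dc)^\perp$, we have
\begin{equation}\label{eq:AB}
B^r_t(\Cc)=\sum_{\dim U=t}\gb{\dim\Cc(U)}rQ=\sum_{w=0}^n\gb{n-w}tqA^r_w(\Cc)\qquad(0\le t\le n).
\end{equation}
In particular, for $r\le k$, we have $B^r_t(\Cc)\ne0$ if and only if $t\le n-M_r(\Cc)$. The last sum defines the moments $B$ of any real array $A$. The map $A\mapsto B$ is triangular and invertible.

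We first recall the identity of \cite{BCR,Mol}. Its proof needs no change in our setting.

\begin{proposition}\label{prop:MW}
The moments $B=B(\Cc)$ and $B'=B(\Cc^\perp)$ of an $[n,k]$ code and its dual satisfy
\begin{equation}\label{eq:MW}
B'^{\,r}_t=\sum_{l=0}^rQ^{l(l+k'-et-r)}\gb{k'-et}{r-l}QB^l_{n-t}\qquad(r\ge0,\ 0\le t\le n).
\end{equation}
\end{proposition}

\begin{proof}
Let $\dim U=t$. The dual of $\Cc^\perp(U)$ is $\Cc+U_\LL$, so
\begin{equation}\label{eq:dim}
\dim\Cc^\perp(U)=k'-et+\dim\Cc(U^\perp).
\end{equation}
Apply \eqref{eq:vdm} and sum over $U$.
\end{proof}

\begin{notation}
The \emph{leading position} of a nonzero array $B$ is the lexicographically least pair $(r,t)$ with $B^r_t\ne0$. The dimension of a space of arrays is the number of leading positions occurring in it. Put
\[ I=\bigl\{(r,t)\ \big|\ 1\le r\le\min(k,k'),\ \ \lceil r/e\rceil\le t\le\min(mr,n)-\lceil r/e\rceil\bigr\}. \]
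A \emph{formal pair} is a pair of real arrays $(A,A')$ such that $A$ satisfies \eqref{eq:vanish}, $A'$ satisfies \eqref{eq:vanish} with $k'$ in place of $k$, and their moments $B,B'$ satisfy \eqref{eq:MW}. A formal pair is determined by $B$.
\end{notation}

\begin{lemma}\label{lem:upper}
If $(A,A')$ is a nonzero formal pair with $A^0_0=0$, then the leading position of $B$ lies in $I$.
\end{lemma}

\begin{proof}
Let $(r,t)$ be this position and put $b=\lceil r/e\rceil$. Then $1\le r\le k$. The rows of $B$ of index less than $r$ vanish, so \eqref{eq:MW} gives $B'^{\,r}_{n-t}\neq0$. Thus $A'^{\,r}_w\ne0$ for some $w\le t$, which forces $r\le k'$ and $t\ge b$.

The nonzero row $A^r$ is supported on $b\le w\le\min(mr,n)$, and $\gb{n-w}jq$ is a polynomial of degree exactly $j$ in $q^{-w}$. By the Vandermonde determinant, the moments $B^r_j$ with $0\le j\le\min(mr,n)-b$ cannot all vanish. This is the upper bound on $t$.
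\end{proof}

We now show that every position of $I$ is reached by a linear combination of actual codes. Let $\Vc(n,k)$ be the real span of the arrays $B(\Cc)$ of all $[n,k]$ codes. Here we allow $0\le k\le en$, and also $n=0$.

\begin{lemma}\label{lem:product}
If $G\in\Vc(n_1,k_1)$ and $H\in\Vc(n_2,k_2)$, then $\Vc(n_1+n_2,k_1+k_2)$ contains the array
\[ (G\star H)^r_t=\sum_{\substack{r_1+r_2=r\\t_1+t_2=t}}q^{t_2(n_1-t_1)}\,Q^{r_1(k_2-r_2-et_2)}\,G^{r_1}_{t_1}H^{r_2}_{t_2}. \]
If $G$ and $H$ are nonzero, the leading position of $G\star H$ is the sum of their leading positions.
\end{lemma}

\begin{proof}
The last assertion is clear from the formula. For the first one, by bilinearity, let $G=B(\Cc_1)$ and $H=B(\Cc_2)$. For a uniformly random $\EE$-linear map $f:\Cc_1\to\LL^{n_2}$, put
\[ \Cc_f=\{(c_1,f(c_1)+c_2)\mid c_1\in\Cc_1,\ c_2\in\Cc_2\}. \]
We show that $G\star H$ is the average of $B(\Cc_f)$.

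Identify $\Cc_f$ with $\Cc_1\oplus\Cc_2$, and take subspaces $\Dc\subset\Cc_1\oplus\Cc_2$ and $U\subset\KK^{n_1}\oplus\KK^{n_2}$. Put $\Dc_2=\Dc\cap\Cc_2$ and $U_1=U\cap\KK^{n_1}$. Let $\Dc_1$ and $U_2$ be the projections of $\Dc$ to $\Cc_1$ and of $U$ to $\KK^{n_2}$, and write $r_i=\dim\Dc_i$, $t_i=\dim U_i$. Each choice of these four spaces comes from $q^{t_2(n_1-t_1)}Q^{r_1(k_2-r_2)}$ pairs $(U,\Dc)$.

The pair is counted in $B(\Cc_f)$ when
\[ (c_1\cdot u_1+c_2\cdot u_2)+f(c_1)\cdot u_2 \]
vanishes on $\Dc\times U$. This requires $\Dc_1\cdot U_1=\Dc_2\cdot U_2=0$. Under these conditions both summands descend to $\Dc_1\times U_2$. The first does not depend on $f$. The second is uniformly distributed in $\Hom_\EE(\Dc_1,\Hom_\KK(U_2,\LL))$. So the pair is counted with probability $Q^{-er_1t_2}$.
\end{proof}

\begin{lemma}\label{lem:blocks}
If $1\le\rho\le e$, $2\le\lambda\le m\rho$ and $\rho\le\kappa\le e\lambda-\rho$, then $\Vc(\lambda,\kappa)$ contains an array with leading position $(\rho,\lambda-1)$.
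\end{lemma}

\begin{proof}
The hypotheses force $m\ge2$. We use induction on $\lambda$.

Let $\lambda=2$, and suppose first that $\kappa\le e$. Fix an $\EE$-subspace $V\subset\LL$ of dimension $\kappa$. For $1\le j\le\kappa$, let $T_j$ be a nilpotent endomorphism of $V$ whose kernel has dimension $j$. Let $T_0:V\to\LL$ be multiplication by an element of $\LL\setminus\KK$. Put $\Cc_j=\{(T_jx,x)\mid x\in V\}$. For a line $U\subset\KK^2$, the space $\Cc_j(U)$ has dimension $j$ if $U=\KK(1,0)$, and is zero otherwise. So $B^r_1(\Cc_j)=\gb jrQ$ for $r\ge1$, and the other moments do not depend on $j$. By triangularity, there are real numbers $x_0,\dots,x_\kappa$ with $\sum_jx_j\gb jrQ=\delta_{r,\rho}$ for all $r\ge0$. In particular $\sum_jx_j=0$. The only nonzero entry of $\sum_jx_jB(\Cc_j)$ is therefore at $(\rho,1)$.

If $\kappa>e$, apply this construction to $2e-\kappa$ and replace every code by its dual. By \eqref{eq:MW}, the leading position is still $(\rho,1)$.

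Now let $\lambda<m\rho$, and let $G\in\Vc(\lambda,\kappa)$ have leading position $(\rho,\lambda-1)$. We have $G^\rho_\lambda=0$, as for any code of length $\lambda$. Let $H$ be the array of a $[1,\kappa_0]$ code, with $0\le\kappa_0\le e$. Both $G\star H$ and $H\star G$ have leading position $(\rho,\lambda-1)$. The ratio of the entry at $(\rho,\lambda)$ to the leading entry is $q^{1-m\rho}$ for the first array and $q^{1-\lambda}$ for the second. These ratios differ, so some linear combination has leading position $(\rho,\lambda)$. Finally, $\kappa+\kappa_0$ takes every value from $\rho$ to $e(\lambda+1)-\rho$.
\end{proof}

\begin{theorem}\label{thm:complete}
The affine hull of the pairs $(A(\Cc),A(\Cc^\perp))$, where $\Cc$ runs over the $[n,k]$ codes, is the set of formal pairs with $A^0_0=1$. Its dimension is
\[ \delta=\sum_{r=1}^{\min(k,k')}\max\bigl(0,\ \min(mr,n)-2\lceil r/e\rceil+1\bigr). \]
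Hence every linear identity that holds for all these pairs is a consequence of \eqref{eq:MW}, of \eqref{eq:vanish} for $\Cc$ and $\Cc^\perp$, and of $A^0_0=1$.
\end{theorem}

\begin{proof}
We have $\delta=\#I$. The formal pairs with $A_0^0=1$ form an affine space containing the hull, of dimension at most $\delta$ by Lemma \ref{lem:upper}. A combination of arrays $B(\Cc)$ whose entry at $(0,0)$ vanishes has coefficients summing to zero, so it is a direction of the hull. It therefore suffices to show that each $(r,t)\in I$ is a leading position in $\Vc(n,k)$.

Put $b=\lceil r/e\rceil$. Then $2b\le t+b\le mr$, which is impossible for $m=1$. Write $r=\rho_1+\dots+\rho_b$ with $1\le\rho_i\le e$, and $t+b=\lambda_1+\dots+\lambda_b$ with $2\le\lambda_i\le m\rho_i$. Put $\lambda_0=n-t-b\ge0$. Under the constraints $0\le\kappa_0\le e\lambda_0$ and $\rho_i\le\kappa_i\le e\lambda_i-\rho_i$, the sum $\kappa_0+\dots+\kappa_b$ takes every value from $r$ to $en-r$. In particular it takes the value $k$.

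Multiply the array of a $[\lambda_0,\kappa_0]$ code successively by the $b$ arrays given by Lemma \ref{lem:blocks}. By Lemma \ref{lem:product}, the result lies in $\Vc(n,k)$ and has leading position $\sum_i(\rho_i,\lambda_i-1)=(r,t)$.
\end{proof}

\begin{example}
For $e=1$ and $n\le m$, we get $\delta=k(n-k)$. The dimension can be smaller for longer codes. For $\FF_{q^4}$-linear $[8,4]$ codes, it is $3+5+3+1=12$ instead of $16$.
\end{example}

\section{A positive formula for the Generalized Rank Weight enumerator}\label{sec:enum}

By Theorem \ref{thm:complete}, any further linear information must take the form of inequalities. From now on we assume $0<k<en$, and we put $\nu=(n,k)$.

\begin{definition}
A \emph{system} $N=(V,W,\theta)$ consists of a finite-dimensional $\KK$-space $V$, a finite-dimensional $\EE$-space $W$ and an $\EE$-linear map $\theta:\LL\otimes_\KK V\to W$. Morphisms are pairs of linear maps commuting with $\theta$. We put $\dim N=(\dim_\KK V,\dim_\EE W)$.
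\end{definition}

Systems are the finite-dimensional modules over a hereditary $\KK$-algebra \cite{DR,Rin}. Thus $\Ext^2=0$. Writing $\Ext=\Ext^1$, for $\dim N=a$ and $\dim N'=b$ we have
\begin{equation}\label{eq:euler}
\dim_\KK\Hom(N,N')-\dim_\KK\Ext(N,N')=\langle a,b\rangle:=a_1b_1+sa_2b_2-ma_1b_2.
\end{equation}
We also need Riedtmann's formula \cite{Rie}. Let $\Ext(F,T)_N$ be the set of extension classes with middle term isomorphic to $N$. The number of subsystems of $N$ isomorphic to $T$, with quotient isomorphic to $F$, is
\begin{equation}\label{eq:ried}
\frac{|\Ext(F,T)_N|\,|\Aut N|}{|\Hom(F,T)|\,|\Aut T|\,|\Aut F|}.
\end{equation}

\begin{notation}
Let $\Ac$ be the ring of real formal series $P=\sum_{d\in\mathbb N^2}P[d]z^d$, with product $z^az^b=q^{-\langle b,a\rangle}z^{a+b}$. We write $P\ge0$ if all coefficients are nonnegative. Let $\sigma$ be the automorphism $z^d\mapsto q^{\langle\nu,d\rangle}z^d$. For functions $\phi,\psi$ on isomorphism classes of systems, put
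\[ \int\phi=\sum_N\frac{\phi(N)}{|\Aut N|}z^{\dim N},\qquad(\phi*\psi)(N)=\sum_{N'\subset N}\phi(N')\psi(N/N'). \]
By \eqref{eq:euler} and \eqref{eq:ried}, $\int(\phi*\psi)=(\int\phi)(\int\psi)$. For a class $\mathcal X$ of systems containing $0$, the series $Z_{\mathcal X}=\int1_{\mathcal X}$ is invertible.
\end{notation}

To a code $\Cc$ we attach the system
\[ R_\Cc=(\KK^n,\Hom_\EE(\Cc,\EE),\theta),\qquad\theta(x)(c)=\Tr_{\LL/\EE}(x\cdot c). \]
A subspace $U\subset\KK^n$ and the annihilator of a subcode $\Dc$ form a subsystem exactly when $\Dc\subset\Cc(U)$. So the quotients of $R_\Cc$ are counted by
\[ P_\Cc=\sum_{r,t}B^r_t(\Cc)\,z^{(n-t,r)}. \]

A \emph{torsion pair} $(\Tc,\Fc)$ consists of two classes, closed under isomorphism, such that $\Hom(\Tc,\Fc)=0$ and every system has a subsystem in $\Tc$ with quotient in $\Fc$. This subsystem is unique. Both classes are closed under extensions, $\Tc$ is closed under quotients, and $\Fc$ is closed under subsystems.

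\begin{definition}
The \emph{transform} of $P\in\Ac$ with respect to $(\Tc,\Fc)$ is $P^\Tc=\sigma(Z_\Tc)^{-1}\,P\,Z_\Tc$.
\end{definition}

We will see in Example \ref{ex:MW} that \eqref{eq:MW} is one of these transforms.

\begin{theorem}\label{thm:positive}
For every $[n,k]$ code $\Cc$ and every torsion pair $(\Tc,\Fc)$, we have $P_\Cc^\Tc\ge0$.
\end{theorem}

\begin{proof}
Put $R=R_\Cc$ and $H=\int|\Hom(R,-)|$. We compute $H$ in two ways. The series $P_\Cc$ is the integral of the function counting surjections from $R$. Sorting the maps $R\to N$ by their image, we get
\begin{equation}\label{eq:H1}
H=P_\Cc\int1=P_\Cc Z_\Tc Z_\Fc.
\end{equation}

Next, let $T\in\Tc$ and $F\in\Fc$, and let $N_\xi$ be the middle term of $\xi\in\Ext(F,T)$. Then
\[ |\Hom(R,N_\xi)|=|\Hom(R,T)|\cdot\#\{f:R\to F\mid f^*\xi=0\}. \]
Fix $f:R\to F$ with kernel $J$. Since $\Ext^2=0$, the sequence $\Ext(F,T)\to\Ext(R,T)\to\Ext(J,T)\to0$ is exact. So $f^*\xi=0$ for exactly $|\Ext(F,T)|\,|\Ext(J,T)|/|\Ext(R,T)|$ classes $\xi$.

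Let $\phi_J(T)=|\Ext(J,T)|$, and let $\psi_J(F)$ be the number of maps $R\to F$ with kernel $J$. Extend these functions by zero outside $\Tc$ and $\Fc$ respectively. Every system has exactly one subsystem in $\Tc$ with quotient in $\Fc$, so \eqref{eq:ried} and \eqref{eq:euler} give
\begin{equation}\label{eq:H2}
H=\sum_{T\in\Tc,\,F\in\Fc}\frac{\sum_\xi|\Hom(R,N_\xi)|}{|\Hom(F,T)|\,|\Aut T|\,|\Aut F|}\,z^{\dim T+\dim F}
=\sum_{J\subset R}\sigma\Bigl(\int\phi_J\Bigr)\int\psi_J.
\end{equation}

We now factor $\psi_J$ and $\phi_J$. For $F\in\Fc$, let $\psi_J^+(F)$ count the maps $R\to F$ with kernel $J$ and cokernel in $\Tc$, and put $\psi_J^+=0$ outside $\Fc$. For any $f:R\to F$, there is a unique $F'\subset F$ containing $\im f$ with $F'/\im f\in\Tc$ and $F/F'\in\Fc$. Hence $\psi_J=\psi_J^+*1_\Fc$.

For $T\in\Tc$, the number $\phi_J(T)$ counts the $\KK$-linear forms $\eta$ on $\Ext(J,T)$. Call $T'\subset T$ \emph{null} for $\eta$ if $T'\in\Tc$ and $\eta$ vanishes on the image of $\Ext(J,T')$. Let $\phi_J^+(T)$ count the forms without a nonzero null subsystem, and put $\phi_J^+=0$ outside $\Tc$. The functor $\Ext(J,-)$ is right exact, which has three consequences:
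\begin{itemize}
\item a sum of null subsystems is null, so each form has a largest null subsystem;
\item for $T'\in\Tc$, the forms for which $T'$ is null are the forms on $\Ext(J,T/T')$;
\item for such a form, a subsystem $T''\supset T'$ is null if and only if $T''/T'$ is null in $T/T'$.
\end{itemize}
Sorting the forms by their largest null subsystem, we get $\phi_J=1_\Tc*\phi_J^+$.

Substitute both factorizations in \eqref{eq:H2} and compare with \eqref{eq:H1}. This gives
\[ P_\Cc^\Tc=\sum_{J\subset R}\sigma\Bigl(\int\phi_J^+\Bigr)\int\psi_J^+\ \ge\ 0.\qedhere \]
\end{proof}

We now select finitely many torsion pairs. The \emph{slope} of a nonzero $a\in\mathbb N^2$ is $a_1/(a_1+a_2)$. A nonzero system is \emph{semistable} if no nonzero subsystem has larger slope. We use two standard facts \cite{Rud,Rei}. The semistable systems of a given slope, together with $0$, form an abelian subcategory closed under extensions. Every system has a unique filtration with semistable factors of strictly decreasing slopes.

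\begin{notation}
Let $\Pi=\{0,\dots,n\}\times\{0,\dots,k\}$, and let $\bar\Ac$ be the quotient of $\Ac$ obtained by discarding the monomials outside $\Pi$. List the primitive vectors of $\Pi$ by decreasing slope:
\[ \alpha_1=(1,0),\ \alpha_2,\ \dots,\ \alpha_p=(0,1). \]
Let $\Sc_i$ be the category of semistable systems with the slope of $\alpha_i$. Let $\Tc_i$ be the torsion class of systems whose semistable factors all have at least this slope. Put also $\Tc_0=\{0\}$ and $\Tc_*=\Sc_p$. The latter consists of the systems with $V=0$, and $(\Tc_*,\Sc_1)$ is a torsion pair. We abbreviate $P^{\Tc_x}$ to $P^x$, so that $P^0=P$.
\end{notation}

Join the vertices $0,1,\dots,p,*$ by the labelled arrows
\[ 0\xrightarrow{\alpha_1}1\xrightarrow{\alpha_2}\cdots\xrightarrow{\alpha_p}p,\qquad 0\xrightarrow{\alpha_p}*\xrightarrow{\alpha_1}p. \]
For an arrow $x\to y$ with label $\alpha_i$, uniqueness of the filtrations gives $Z_{\Tc_y}=Z_{\Tc_x}Z_{\Sc_i}$ in $\bar\Ac$. Hence
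\begin{equation}\label{eq:step}
P^x=\sigma(Z_{\Sc_i})\,P^y\,Z_{\Sc_i}^{-1}.
\end{equation}
For the arrows $0\to1$ and $0\to*$, this holds in $\Ac$ itself.

\begin{notation}
To $d=(w,r)$ we always associate the integers
\[ t=n-w,\qquad u=n-mr,\qquad v=k-et, \]
and the linear form
\[ \ell_d(a)=\langle\nu-d,a\rangle+\langle a,d\rangle=ua_1+sva_2. \]
Note that $\ell_{d-ja}(a)=\ell_d(a)$ for every $j$.
\end{notation}

\begin{lemma}\label{lem:wall}
Let $x\to y$ be an arrow with label $\alpha$, and let $d\in\Pi$. There are real numbers $\gamma_j,\gamma'_j$, independent of $P$, with $\gamma_0=\gamma'_0=1$ and
\[ P^x[d]=\sum_{j\ge0}\gamma_jP^y[d-j\alpha],\qquad P^y[d]=\sum_{j\ge0}\gamma'_jP^x[d-j\alpha]. \]
If $\ell_d(\alpha)\ge0$, all $\gamma_j$ are nonnegative. If $\ell_d(\alpha)\le0$, all $\gamma_j'$ are nonnegative. If $\ell_d(\alpha)=0$, then $P^x[d]=P^y[d]$. For the labels $(1,0)$ and $(0,1)$, the first formula reads, respectively,
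\begin{align}
P^x[w,r]&=\sum_jq^{j(mr-w+j)}\gb ujqP^y[w-j,r],\label{eq:row}\\
P^x[w,r]&=\sum_jQ^{-j(r-j)}\gb vjQP^y[w,r-j].\label{eq:col}
\end{align}
When $x=0$ and $P\in\Ac$, these two formulas hold for all $d\in\mathbb N^2$.
\end{lemma}

\begin{proof}
Let $\alpha=\alpha_i$, $\Sc=\Sc_i$, $Z=Z_\Sc$ and $\ell=\ell_d$. Let $\sigma_\ell$ be the automorphism $z^a\mapsto q^{\ell(a)}z^a$, and put $\Gamma_\ell=\sigma_\ell(Z)Z^{-1}$. We have $\sigma(z^a)z^{d'}=q^{\ell_{d'}(a)}z^{d'}z^a$, and series supported on $\mathbb N\alpha$ commute with each other. So, for $d'=d-j\alpha$,
\[ \sigma(Z)z^{d'}Z^{-1}=z^{d'}\Gamma_\ell,\qquad\sigma(Z)^{-1}z^{d'}Z=z^{d'}\sigma_\ell(\Gamma_{-\ell}). \]
If $\ell(\alpha)=0$, then $\Gamma_\ell=1$. By \eqref{eq:step}, the assertions on signs reduce to the following one: $\Gamma_\ell\ge0$ whenever $\ell(a)=ua_1+sva_2$ with $u,v\in\mathbb Z$ and $\ell(\alpha)\ge0$.

Write $\ell(N)=\ell(\dim N)$. We have $\Gamma_\ell=\int\gamma$, where $\gamma$ is the function supported on $\Sc$ such that
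\[ q^{\ell(N)}=\sum_{N'\subset N,\ N'\in\Sc}\gamma(N')\qquad(N\in\Sc). \]
Apply M\"obius inversion in the lattice of subobjects of $N$ in $\Sc$. Only the subobjects containing the intersection $N_0$ of the maximal ones contribute. Write $N/N_0=\bigoplus_SS^{n_S}$, where the $S$ are nonisomorphic simple objects of $\Sc$. Each $\End(S)$ is a finite division ring, hence a field, with $q_S$ elements say. The interval above $N_0$ is a product of subspace lattices over these fields. By \eqref{eq:binom},
\[ \gamma(N)=q^{\ell(N_0)}\prod_S\ \prod_{j=0}^{n_S-1}\bigl(q^{\ell(S)}-q_S^{\,j}\bigr). \]
If $S=(V,W,\theta)$, both $V$ and $W$ are vector spaces over $\End(S)$. So $q^{\ell(S)}=|V|^u|W|^v$ is an integral power of $q_S$, with a nonnegative exponent when $\ell(\alpha)\ge0$. Each inner product then has either a zero factor or only positive factors. Thus $\gamma\ge0$.

Finally, $\Sc_1$ and $\Sc_p$ are the categories of $\KK$-spaces and of $\EE$-spaces. For any signs of $u$ and $v$, the formula for $\gamma$ gives $\Gamma_\ell=\sum_j\gb ujqz^{(j,0)}$ and $\Gamma_\ell=\sum_j\gb vjQz^{(0,j)}$ respectively. This yields \eqref{eq:row} and \eqref{eq:col}.
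\end{proof}

\begin{example}\label{ex:MW}
Compare \eqref{eq:col} for the arrow $0\to*$ with Proposition \ref{prop:MW} applied to $\Cc^\perp$. By triangularity,
\[ P_\Cc^*[w,r]=Q^{rv}B^r_w(\Cc^\perp)\qquad(0\le w\le n). \]
So the transform attached to $\Tc_*$ is the MacWilliams transform.
\end{example}

To each $d\in\Pi$ we now attach a vertex $o(d)$. Since $\ell_d(a)/(a_1+a_2)$ is an affine function of the slope of $a$, the indices $i$ with $\ell_d(\alpha_i)>0$ form an initial or a final segment of $\{1,\dots,p\}$. Also $\ell_d(\alpha_1)=u$ and $\ell_d(\alpha_p)=sv$.

\begin{definition}
For $d\in\Pi$ and $P\in\bar\Ac$, put
\[ o(d)=\begin{cases}\max\{i\mid\ell_d(\alpha_i)>0\}&\text{if }u>0,\\ 0&\text{if }u\le0\text{ and }v\le0,\\ *&\text{if }u\le0<v,\end{cases}
\qquad\qquad c_d(P)=P^{o(d)}[d]. \]
\end{definition}

The number $c_d(P)$ is $P[d]$ plus a combination of the $P[d']$ with $d'\le d$ componentwise and $d'\ne d$. So the $c_d$ form a basis of the dual of $\bar\Ac$. Let $(\Theta_d)_{d\in\Pi}$ be the basis of $\bar\Ac$ dual to it. This basis depends only on $q,s,e,n,k$.

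\begin{lemma}\label{lem:principle}
If $P\in\bar\Ac$ satisfies $c_d(P)\ge0$ for all $d\in\Pi$, then $P^x\ge0$ for every vertex $x$.
\end{lemma}

\begin{proof}
We show by induction on $w+r$ that $P^x[d]\ge0$ for all $x$. This holds for $x=o(d)$. By Lemma \ref{lem:wall} and the induction hypothesis, it propagates forwards along an arrow whose label has $\ell_d\le0$, and backwards along an arrow whose label has $\ell_d\ge0$. We check that every vertex is reached.

If $u>0$, we go from $o(d)$ backwards to $0$ and forwards to $p$, and then from $p$ backwards to $*$. If $u\le0$ and $v\le0$, every arrow can be followed forwards from $0$. If $u\le0<v$, we go from $*$ backwards to $0$ and forwards to $p$. In this last case there is an $i$ such that $\ell_d(\alpha_j)\le0$ exactly for $j\le i$. We then go forwards from $0$ to $i$, and backwards from $p$ to $i$.
\end{proof}

\begin{theorem}\label{thm:expansion}
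Let $\Cc$ be an $[n,k]$ code with $0<k<en$, and put $c_d(\Cc)=c_d(P_\Cc)$. For $0\le r\le k$ and $0\le t\le n$, we have
\begin{align*}
B^r_t(\Cc)&=\sum_{d\in\Pi}c_d(\Cc)\,\Theta_d[n-t,r],\\
W^r_\Cc(X,Y)&=\sum_{d\in\Pi}c_d(\Cc)\sum_{j=0}^n\Theta_d[n-j,r]\,X^{n-j}\prod_{i=0}^{j-1}(Y-q^iX).
\end{align*}
Here $c_0(\Cc)=1$, and all the numbers $c_d(\Cc)$ and $\Theta_d[w,r]$ are nonnegative. Moreover, $0\le\Theta_0^x\le P_\Cc^x$ in $\bar\Ac$ for every vertex $x$.
\end{theorem}

\begin{proof}
The first formula is the expansion of $P_\Cc$ in the basis $(\Theta_d)$. The second follows from it by \eqref{eq:AB} and \eqref{eq:newton}. We have $c_0(\Cc)=B^0_n(\Cc)=1$, and $c_d(\Cc)\ge0$ by Theorem \ref{thm:positive}. Lemma \ref{lem:principle}, applied to $\Theta_d$ and to $P_\Cc-\Theta_0$, gives the rest.
\end{proof}

\section{On the Generalized Rank Weight distribution of optimal codes of any length}\label{sec:mrd}

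Theorem \ref{thm:expansion} bounds the moments of every code from below by the coefficients of $\Theta_0$. We now compute these coefficients and find the codes that attain them.

\begin{definition}\label{def:beta}
Put $\beta^0_0=1$. For the other pairs with $0\le r\le k$ and $0\le t\le n$, put $u_+=\max(n-mr,0)$ and $v_+=\max(k-et,0)$, and define
\[ \beta^r_t=\begin{cases}
\displaystyle\sum_{j=1}^r(-1)^{j-1}Q^{\binom{r-j}2-\binom r2}\gb{v_++j-1}jQ\beta^{r-j}_t&\text{if }nt\le skr,\\[4mm]
\displaystyle\sum_{j=1}^t(-1)^{j-1}q^{\binom{t-j}2-\binom t2}\gb{u_++j-1}jq\beta^r_{t-j}&\text{if }nt>skr.
\end{cases} \]
\end{definition}

\begin{notation}
Put $n'=mk-n$. For $d=(w,r)=(n-t,r)$, put
\[ g=\langle\nu,d\rangle=nw-sk'r,\qquad h=\langle\nu-d,\nu\rangle=sk(k-r)-tn'. \]
We write $g(d)$ when the argument matters; this is the linear form $\ell_0$. Direct computation gives
\begin{equation}\label{eq:gh}
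eg=nv+k'u,\qquad eh=ku+n'v,\qquad g-nu=skr-nt,\qquad h=nt-sk(r-v).
\end{equation}
\end{notation}

\begin{lemma}\label{lem:rec}
Let $P\in\bar\Ac$ satisfy $P[0]=1$ and, for every nonzero $d\in\Pi$:
\begin{enumerate}
\item[(a)] if $u>0$ and $P^1[d]\ne0$, then $w\le mr$ and $g(d)>0$;
\item[(b)] if $v>0$ and $P^*[d]\ne0$, then $nt>skr$ or $(r,t)=(0,0)$;
\item[(c)] if $u\le0$ and $v\le0$, then $P[d]=0$.
\end{enumerate}
Then $P[n-t,r]=\beta^r_t$ for all $r$ and $t$.
\end{lemma}

\begin{proof}
Put $b^r_t=P[n-t,r]$. For fixed $t$ with $v>0$, formulas \eqref{eq:col} and \eqref{eq:binom} give
\begin{equation}\label{eq:colgf}
\sum_rQ^{\binom r2}b^r_tx^r\equiv\prod_{i=0}^{v-1}(1+Q^ix)\sum_lQ^{\binom l2}P^*[n-t,l]\,x^l\pmod{x^{k+1}}.
\end{equation}
For fixed $r$ with $u>0$, put $\tau=mr-w+j$ in \eqref{eq:row}, so that $t=\tau+(u-j)$. By (a), only $\tau\ge0$ contributes, and we get
\begin{equation}\label{eq:rowgf}
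\sum_tq^{\binom t2}b^r_ty^t=\prod_{i=0}^{u-1}(1+q^iy)\sum_{\tau=0}^{mr}q^{\binom\tau2+u\tau}P^1[mr-\tau,r]\,y^\tau.
\end{equation}
Taking $r=0$ shows that $b^0_0=1$. Now let $(r,t)\ne(0,0)$.

Suppose $nt\le skr$. If $v\le0$, then $u\le0$, and $b^r_t=0$ by (c), as the recursion requires. If $v>0$, then $P^*[n-t,r]=0$ by (b). Divide \eqref{eq:colgf} by the product and take the coefficient of $x^r$. By \eqref{eq:binom}, this gives the first line of the recursion.

Suppose $nt>skr$. If $u\le0$, then $v<0$, and again $b^r_t=0$. If $u>0$, the last sum in \eqref{eq:rowgf} has no term in $y^t$. Indeed, either $t>mr$, or $g(mr-t,r)=skr-nt<0$ and (a) applies. Dividing by the product gives the second line.
\end{proof}

\begin{proposition}\label{prop:theta}
The series $\Theta=\Theta_0$ satisfies (a), (b) and (c). Hence $\Theta_0[n-t,r]=\beta^r_t$.
\end{proposition}

\begin{proof}
By definition, $\Theta[0]=1$, and $\Theta^{o(d)}[d]=0$ for $d\ne0$. This gives (c). At $d=0$ we have $u=n>0$ and $v=-k'<0$. We prove two claims about a vector $d\in\Pi$ with $u>0$ and an index $1\le i\le p$ with $\Theta^i[d]\ne0$. Note that $u$ stays positive when $d$ decreases.

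\smallskip
\emph{Claim 1. If $i\le o(d)$, then $i\le o(0)$, and $d=0$ or $g(d)>0$.}

We use descending induction on $i$. If $i=o(d)$, then $d=0$. Otherwise, Lemma \ref{lem:wall} gives $d'=d-j\alpha_{i+1}$ with $\Theta^{i+1}[d']\ne0$. Since $\ell_{d'}(\alpha_{i+1})=\ell_d(\alpha_{i+1})>0$, we have $i+1\le o(d')$. By induction, $i+1\le o(0)$, that is, $g(\alpha_{i+1})>0$. Also $d'=0$ or $g(d')>0$. The claim follows by linearity of $g$.

\smallskip
\emph{Claim 2. If $i\ge o(d)$, then $i\ge o(0)$, and $d=0$ or $g(d)<0$.}

We use ascending induction on $i$. If $i=o(d)$, then $d=0$. Otherwise $\ell_d(\alpha_i)\le0$, and there is $d'=d-j\alpha_i$ with $\Theta^{i-1}[d']\ne0$. We may take $j=0$ if $\ell_d(\alpha_i)=0$. As above, $o(d')\le i-1$. By induction $o(0)\le i-1$, so $g(\alpha_i)\le0$. If $d'\ne0$, then $g(d)\le g(d')<0$. If $d'=0$ and $j>0$, then $g(d)=j\ell_0(\alpha_i)=j\ell_d(\alpha_i)<0$.

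\smallskip
We prove (a). Claim 1 with $i=1$ gives $g(d)>0$. Take any $[n,k]$ code $\Cc$. By Theorem \ref{thm:expansion}, $P_\Cc^1[d]\ge\Theta^1[d]>0$. Since $P_\Cc^1\ge0$, the term $j=u$ of \eqref{eq:row} shows that $P_\Cc[w+u,r]>0$. Hence $w+u\le n$, that is, $w\le mr$.

We prove (b). Let $v>0$ and $\Theta^*[d]\ne0$. Then $o(d)\ne*$, so $u>0$. Formula \eqref{eq:row} for the arrow $*\to p$ gives $d'=(w-j,r)$ with $0\le j\le u$ and $\Theta^p[d']\ne0$. If $d'=0$, then $r=0$ and the conclusion holds. Otherwise Claim 2 and \eqref{eq:gh} give
\[ 0>g(d')\ge g(d)-nu=skr-nt.\qedhere \]
\end{proof}

\begin{definition}\label{def:mu}
Put $\mu_0=0$ and, for $1\le r\le k$,
\[ \mu_r=\begin{cases}
\Bigl\lfloor\dfrac{sr(en-k)}n\Bigr\rfloor+1&\text{if }mr<n,\\[3mm]
n+1-\Bigl\lceil\dfrac{sk(k-r)}{mk-n}\Bigr\rceil&\text{if }mr\ge n\text{ and }r<k,\\[3mm]
n&\text{if }mr\ge n\text{ and }r=k.
\end{cases} \]
Consider the pairs $(r,t)$ with $0\le r\le k$ and $0\le t\le n$. We call $(0,n)$ and $(k,0)$ \emph{trivial}. A pair is \emph{admissible} if it is trivial, or if $u>0$ and $g>0$, or if $v>0$ and $h>0$.
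\end{definition}

For $e=1$, the second line of $\mu_r$ should be compared with the bounds on evasive subspaces in \cite{BCMT}.

\begin{lemma}\label{lem:adm}
\begin{enumerate}
\item An admissible pair with $u>0$ has $g>0$ or equals $(0,n)$. An admissible pair with $v>0$ has $h>0$ or equals $(k,0)$.
\item A pair $(r,t)$ is admissible if and only if $t\le n-\mu_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $u>0$ and $v>0$. By \eqref{eq:gh}, $g>0$, and $h>0$ if $n'\ge0$. If $n'<0$, the definition of $h$ shows that $h>0$ except at $(k,0)$. Since $v<0$ at $(0,n)$ and $v>0$ at $(k,0)$, item 1 follows.

If $mr<n$, item 1 shows that admissibility means $g>0$ or $(r,t)=(0,n)$. If $mr\ge n$, then $n'\ge0$, and $h>0$ implies $v>0$ by \eqref{eq:gh}. Admissibility then means $h>0$ or $(r,t)=(k,0)$. Solving these inequalities for $t$ gives item 2.
\end{proof}

We arrive at the main theorem.

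\begin{theorem}\label{thm:main}
Let $\Cc\subset\FF_{q^m}^n$ be an $\FF_{q^s}$-linear $[n,k]$ code, with $m=se$ and $0<k<en$. Then
\[ B^r_t(\Cc)=\sum_{w=0}^n\gb{n-w}tqA^r_w(\Cc)\ \ge\ \beta^r_t\ \ge\ 0\qquad(0\le r\le k,\ 0\le t\le n). \]
We have $B^r_t(\Cc)=\beta^r_t$ for all $r$ and $t$ if and only if $M_r(\Cc)\ge\mu_r$ for all $1\le r\le k$. In that case the GRW distribution depends only on the parameters:
\[ A^r_w(\Cc)=\sum_{t=n-w}^n(-1)^{t+w-n}q^{\binom{t+w-n}2}\gb t{n-w}q\beta^r_t, \]
and $\Cc$ maximizes every generalized rank weight among the $[n,k]$ codes.
\end{theorem}

\begin{proof}
The inequalities follow from Theorem \ref{thm:expansion} and Proposition \ref{prop:theta}. By Lemma \ref{lem:adm}, the condition on the weights says that every pair with $B^r_t(\Cc)\ne0$ is admissible. Put $P=P_\Cc$.

Suppose that equality holds everywhere. Then $P=\Theta_0$ in $\bar\Ac$, so $P$ satisfies (a), (b) and (c). Let $(r,t)$ be a nontrivial pair with $B^r_t(\Cc)\ne0$. By (c), $u>0$ or $v>0$.
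\begin{itemize}
\item If $u>0$, then \eqref{eq:row} gives $P^1[w-j,r]\ne0$ for some $j\ge0$. If $r>0$, then $g\ge g(w-j,r)>0$ by (a). If $r=0$, then $g=nw>0$.
\item If $v>0$, then \eqref{eq:col} gives $P^*[w,l]\ne0$ for some $l$ with $r-v\le l\le r$. If $t>0$, then $h\ge nt-skl>0$ by \eqref{eq:gh} and (b). If $t=0$, then $h=sk(k-r)>0$.
\end{itemize}
So the pair is admissible.

Conversely, suppose that every pair with $B^r_t(\Cc)\ne0$ is admissible. We check the hypotheses of Lemma \ref{lem:rec}, using $P^1\ge0$ and $P^*\ge0$. Condition (c) is immediate. If $d\ne0$, $u>0$ and $P^1[d]>0$, then \eqref{eq:row} gives $P[w,r]>0$ and $P[w+u,r]>0$. The first inequality gives $g>0$ by Lemma \ref{lem:adm}, and the second gives $w\le mr$. This is (a). If $v>0$ and $P^*[d]>0$, then \eqref{eq:col} gives $P[w,r+v]>0$, so $(r+v,t)$ is admissible. The value of $h$ at this pair is $nt-skr$, and this pair equals $(k,0)$ only if $(r,t)=(0,0)$. So (b) follows from Lemma \ref{lem:adm}. Hence $B^r_t(\Cc)=\beta^r_t$.

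The formula for $A^r_w(\Cc)$ is the Gaussian inversion of \eqref{eq:AB}. Finally, any other $[n,k]$ code $\Cc_1$ has $B^r_t(\Cc_1)\ge B^r_t(\Cc)>0$ for $t=n-M_r(\Cc)$. Thus $M_r(\Cc_1)\le M_r(\Cc)$.
\end{proof}

Call a code \emph{extremal} if it attains all the bounds of Theorem \ref{thm:main}. Put $\chi=\langle\nu,\nu\rangle=n^2+sk^2-mnk$.

\begin{proposition}\label{prop:exist}
Let $0<k<en$.
\begin{enumerate}
\item If $n\le m$, then $\mu_r=n-\lfloor(k-r)/e\rfloor$ for $1\le r\le k$. If moreover $e=1$, the extremal codes are the MRD codes.
\item If $\chi>0$, there is an extremal $[n,k]$ code.
\item If $e=1$ and $m\ge5$, then for every $q$ there are extremal codes with $\chi<0$ of arbitrarily large length.
\end{enumerate}
\end{proposition}

\begin{proof}
1. For $1\le r<k$, we have
\[ \frac{sk(k-r)}{mk-n}=\frac{k-r}e+\frac1e\cdot\frac{n(k-r)}{mk-n},\qquad0<n(k-r)\le mk-n. \]
So the ceiling of the left side is $\lfloor(k-r)/e\rfloor+1$. For $e=1$, the threshold $\mu_r=n-k+r$ is the generalized Singleton bound.

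\smallskip
2. We use the following fact on species with two vertices \cite{DR,Rin}. Every $\nu\in\mathbb N^2$ with $\langle\nu,\nu\rangle>0$ is the dimension of a system $R$ with $\Ext(R,R)=0$, namely a direct sum of copies of two consecutive preprojective, or two consecutive preinjective, indecomposables.

The map $\theta$ of $R$ is onto. Otherwise $S=(0,\EE,0)$ would be a direct summand, so $\Ext(R,S)=0$, contrary to $\langle\nu,(0,1)\rangle=-sk'<0$. Transposing $\theta$, we get $R\cong R_\Cc$ for an $[n,k]$ code $\Cc$.

A nontrivial pair with $B^r_t(\Cc)\ne0$ comes from a subsystem $J$ different from $0$ and $R$. Since $\Ext^2=0$, the groups $\Ext(R,R/J)$ and $\Ext(J,R)$ are quotients of $\Ext(R,R)=0$. Hence $g=\dim_\KK\Hom(R,R/J)>0$ and $h=\dim_\KK\Hom(J,R)>0$. By \eqref{eq:gh}, $u>0$ or $v>0$, so the pair is admissible.

\smallskip
3. Let $e=1$ and $\chi<0$. We have
\[ \chi=n^2-mkk'=mk^2-nn'=nk-n'k', \]
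so $0<n<mk$ and $n'>k$. If $g>0$ and $u\le0$, then \eqref{eq:gh} gives $v>0$ and $nh>u\chi\ge0$. Likewise, if $h>0$ and $v\le0$, then $u>0$ and $kg>v\chi\ge0$. So a code is extremal if and only if
\begin{equation}\label{eq:star}
\max(g,h)>0\quad\text{for every nontrivial pair with }B^r_t\ne0.
\end{equation}
Both $g$ and $h$ decrease with $r$ and with $t$. We show that two operations preserve \eqref{eq:star}.

The first is $\Cc\mapsto\Cc^\perp$. Let $0<t=\dim U<n$ and $r=\dim\Cc(U)$. By \eqref{eq:dim}, $\dim\Cc^\perp(U^\perp)=r-k+t$. The values of $(g,h)$ for $\Cc^\perp$ at $(r-k+t,n-t)$ are the values of $(h,g)$ for $\Cc$ at $(r,t)$. For $t\in\{0,n\}$, condition \eqref{eq:star} holds for every code. By monotonicity, $\Cc^\perp$ is extremal if $\Cc$ is.

The second is the usual duality of linear sets, as in \cite[Section 3.3]{BMN}. Let $\Cc$ be extremal, and let $\Lambda\subset\LL^k$ be the $\KK$-span of the columns of a generator matrix. The subcode given by an $\LL$-subspace $\Delta\subset\LL^k$ has weight $w=\dim_\KK\Lambda-\dim_\KK(\Lambda\cap\Delta^\perp)$. At $(k,1)$ we have $g=\chi-n<0$ and $h=-n'<0$, so $\dim_\KK\Lambda=n$. At $(k-1,m)$ we have $g=\chi-mk<0$ and $h=m(k-n')<0$, so $\Lambda$ contains no $\LL$-line. The orthogonal $\Lambda'$ of $\Lambda$ for $\Tr_{\LL/\KK}(x\cdot y)$ therefore has dimension $n'$ and spans $\LL^k$. A $\KK$-basis of $\Lambda'$ gives the columns of a generator matrix of an $[n',k]$ code $\Cc'$.

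If $\dim_\LL\Delta=r$, then $\dim_\KK(\Lambda'\cap\Delta)=mr-w$. So the subcode of $\Cc'$ given by $\Delta^\perp$ has weight $n'-(mr-w)$. The values of $(g,h)$ for $\Cc'$ at $(k-r,mr-w)$ are the values of $(h,g)$ for $\Cc$ at $(r,n-w)$. By monotonicity, this proves \eqref{eq:star} for subcodes of $\Cc'$ of dimension strictly between $0$ and $k$. It is clear in dimension $0$, and also in dimension $k$ because $\wt_R(\Cc')=n'$.

Both operations preserve $\chi$. Their composite acts on the parameters by
\[ (n,k)\longmapsto\bigl((m-1)n-mk,\ n-k\bigr). \]
This linear map has determinant $1$ and trace $m-2\ge3$, so every nonzero orbit is infinite. Since $0<k<n$, the lengths along an orbit are unbounded. Start from an $[m,2]$ Gabidulin code \cite{Gab}. It is extremal by item 1, and it has $\chi=m(4-m)<0$.
\end{proof}

\begin{example}
Take $q=2$, $m=s=4$ and $[n,k]=[8,4]$. The recursion gives $\beta^0_3=97155$, $\beta^1_3=101235$ and
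\[ (\beta^2_0,\beta^2_1,\beta^2_2,\beta^2_3)=(70161,\ 69615,\ 10795,\ 255),\qquad\beta^2_t=0\ \text{ for }t\ge4. \]
So every $[8,4]$ code over $\FF_{16}$ has $B^2_3\ge255$, while the estimate $\dim\Cc(U)\ge k-\dim U$ gives only $B^2_3\ge0$. The thresholds are $(\mu_1,\dots,\mu_4)=(3,5,7,8)$. The MRD code constructed in \cite[Section 4]{BMN} reaches them, so it is extremal, and
\[ (A^2_5,A^2_6,A^2_7,A^2_8)=(255,\ 9010,\ 40800,\ 20096). \]
These numbers add up to $\gb42{16}=70161$. The direct sum of two $[4,2]$ Gabidulin codes has the same minimum distance $3$, so it is also MRD. It has $M_2=4$ and is not extremal.
\end{example}

\begin{remark}
For $e=1$ and $m\le3$, the form $\chi$ is positive definite, so the bounds of Theorem \ref{thm:main} are attained for all $0<k<n$. For general parameters with $\chi\le0$, we leave the existence of extremal codes open.
\end{remark}

\end{document}
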